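# Exemplar Guided Active Learning with Exponentially Small Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an active learner loses by not knowing which classes have frequency at least $\gamma$. Hartford et al. (2020) bound this regret by $O(k\log n/\Delta^2)$, where $n$ is the budget, $k$ is the number of common classes, and $\Delta$ is the smallest distance from a class frequency to $\gamma$. We show that against their $\epsilon$-greedy baseline the regret can be made exponentially small in $n$. Our algorithm buys the baseline's random queries first and replays them later, so with overwhelming probability it collects exactly the baseline's training set. Against an arbitrary baseline its regret is $O((\gamma+\Delta)\log(n/\Delta)/\Delta^2)$, with no concavity assumption and even with infinitely many candidate classes. For finitely many classes, we also determine the best coefficient of $\log n$ that can be guaranteed against baselines that explore little or not at all. We do so at every instance, with no assumption on the embedding. For deterministic labels this coefficient is at most $1/\Delta$, and it can be at least $(1-\gamma)/\Delta$.

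## 1 Introduction

Suppose we want to annotate occurrences of the word "crane". A dictionary lists the machine, the bird, and other senses that may be almost absent from our corpus. We care only about the *common* senses, those with frequency at least $\gamma$. A learner who is told which senses are common can plan its whole budget around them. Any other learner must find out, and the labels it uses to do so appear to be wasted.

Hartford et al. (2020) measure this waste as regret against a baseline that runs their Exemplar Guided Active Learning algorithm (EGAL) with the common classes given in advance. They analyze the $\epsilon$-greedy version of EGAL and assume that utility is concave in the number of examples of each common class. Their main result, Theorem 4, bounds the regret by

$$
1+k\left[\frac{2\log n}{\Delta^2}+\frac{2+\Delta^2}{n\Delta^2}\right].\tag{1}
$$

Our starting point is that the informed baseline makes random queries too. These queries do not depend on which classes are common, and the value of a training set does not depend on the order in which it was bought. We therefore buy them first, as a *pilot*, and use them to identify the common classes. We then run the baseline and answer its random queries from storage. If the baseline explores too little for this to suffice, we must buy extra labels. In that case we use the embedding to decide where they are most informative.

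The paper makes three contributions. First, against the baseline of Hartford et al., we replace the logarithmic growth in (1) by exponential decay. Second, the same algorithm improves (1) by a factor of order $k/(\gamma+\Delta)\ge k^2$ against any baseline whatsoever. Third, we find the optimal coefficient of $\log n$ against baselines with $O(\log n)$ random queries. For deterministic labels, the case Hartford et al. consider, this replaces $2k/\Delta^2$ by at most $1/\Delta$. The upper bounds are attained by a wrapper around the baseline; we make no new claim about unmodified EGAL.

## 2 Related Work

**Active learning with rare classes.** Guided learning (Attenberg and Provost, 2010) has annotators search for rare classes, and EGAL automates this search with exemplar embeddings. Zhang et al. (2023) bound the regret of choosing among active learning algorithms on imbalanced data, which is a different comparison. We know of no earlier improvement of (1).

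**Identifying frequent classes.** Sarmasarkar et al. (2020) give instance-dependent bounds for identifying the classes above a frequency threshold. Colombi et al. (2026) and Anthony and Salehzadeh Nobari (2026) study how to certify that nothing substantial has been missed. Our uniform pilot is a standard test of this kind. It uses the mixture martingale of Robbins (1970) and a known device of merging light classes (see, e.g., Budiu et al., 2019). The exponential gain comes from how the test is paid for.

**Optimal sequential design.** Our coefficient of $\log n$ has the form introduced by Chernoff (1959) and Graves and Lai (1997), and our lower bounds use the change of measure of Lai and Robbins (1985). For finitely many arms or strata, matching identification procedures are given by Garivier and Kaufmann (2016), Juneja and Krishnasamy (2019) and Russac et al. (2021). The last two are closest to our guided pilot. Agrawal et al. (2023) add free offline samples, and Zhou et al. (2026) optimize labelling designs for sequential betting tests. We treat arbitrary measurable label distributions on a possibly continuous space. This requires an approximation argument for the upper bound and a compactness argument for the lower bound.

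**Replay.** Feeding stored observations to a black-box algorithm is used for delayed feedback by Joulani et al. (2013) and for historical data by Banerjee et al. (2022). In our setting the stored observations are bought from the same budget, and they also determine which algorithm is run on them.

## 3 Active learning by pilot and replay

> **Algorithm 1: Pilot and Replay**
>
> **Input:** a budget $n$, a threshold $\gamma$, and a baseline $(\pi_A)$.
>
> 1. Draw the baseline's seed $\omega$ and compute its guaranteed number $M$ of uniform queries.
> 2. *Pilot.* Buy uniform examples $Z_1,\dots,Z_\tau$ and possibly $Q$ other labels. Return an estimate $\hat S$ of the common classes.
> 3. *Replay.* Run $\pi_{\hat S}$ from its beginning with seed $\omega$. Answer its $j$th uniform query with $Z_j$, buying $Z_j$ only if $j>\tau$. Buy its targeted queries as they arise.
>
> Halt as soon as $n$ labels have been bought, in either phase, and output the multiset $D$ of all labelled examples.

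Embeddings lie in a Borel set $\mathcal X\subseteq\mathbb R^d$ and have a known distribution $P$, for example the uniform distribution on a corpus. We write $Pf=\int f\,dP$, and all functions are measurable. The label set $\mathcal Y$ is countable, with $|\mathcal Y|\ge2$. A query at $x$ returns label $y$ with unknown probability $\eta_y(x)$, independently of the past. As in the analysis behind (1), every draw counts toward the horizon. The instance $\eta$ is *deterministic* if every $\eta_y$ takes values in $\{0,1\}$. For $\gamma\in(0,1)$ let

$$
p_y=P\eta_y,\qquad S=\{y:p_y\ge\gamma\},\qquad k=|S|,\qquad \Delta=\inf_y|p_y-\gamma|.
$$

All instances are assumed to have $\Delta>0$. We write $\mathrm{kl}$ for Bernoulli relative entropy and set $0\cdot\infty=0$.

**Baselines.** A baseline assigns to each finite $A\subseteq\mathcal Y$ an adaptive policy $\pi_A$ that makes $n$ queries using a random seed $\omega$. Each query is either *uniform*, meaning a fresh draw from $P$, or *targeted*, meaning chosen in any other way. The seed determines an integer $M\le n$ such that every $\pi_A$ makes at least $M$ uniform queries, whatever it observes. The choice $M=0$ is always allowed. The informed learner runs $\pi_S$ and obtains a labelled multiset $D^*$. For Hartford et al., $\pi_A$ is EGAL with initial active set $A$.

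A baseline is *$\epsilon$-uniform* if independent coins, stored in the seed, make each query uniform with probability $\epsilon>0$. We then take $M\sim\mathrm{Bin}(n,\epsilon)$. This covers $\epsilon$-greedy EGAL. It also covers importance sampling from $N$ points with a probability floor $\alpha$, because every such sampling distribution has the form $\epsilon P+(1-\epsilon)q'$ with $\epsilon=N\alpha$.

**Utilities.** A utility is a function $u$ of labelled multisets, with $u(\emptyset)=0$, such that adding an example increases $u$ by an amount in $[0,1]$. We define

$$
\mathcal R_n=\sup_u\big(\mathbb E\,u(D^*)-\mathbb E\,u(D)\big).
$$

Hartford et al. use the *count utilities* $\sum_{y\in S}U_y(T_y)$, where $T_y$ counts the examples of class $y$ and $U_y$ is concave. Their proof uses the same normalization of at most one unit per label. Our upper bounds therefore apply to their regret.

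**Replay.** The estimate $\hat S$ depends on the very examples that are replayed. This does no harm, because we compare the two runs path by path.

**Lemma 1.** *Let $\mathcal E$ be the event that the pilot returns a set other than $S$. There is a coupling under which $|D^*\setminus D|\le Q+(\tau-M)^+$ outside $\mathcal E$. Hence*

$$
\mathcal R_n\le \mathbb E\big[Q+(\tau-M)^+\big]+n\,\mathbb P[\mathcal E].
$$

*Proof.* Give both runs the same seed and the same i.i.d. sequence $Z_1,Z_2,\dots$ of labelled uniform examples, which we call the *tape*. Generate the label of the $j$th targeted query of the policy from the same auxiliary random variable in both runs. The pilot's $Q$ other queries use separate randomness.

Outside $\mathcal E$, the replay phase is a possibly empty initial segment of the run of $\pi_S$. So every query bought during replay belongs to $D^*$, as do the first $\min(\tau,M)$ tape entries. At most $Q+(\tau-M)^+$ purchases remain. Since $|D|=|D^*|=n$, the first claim follows. For the second, use $u(D^*)-u(D)\le u(D^*)-u(D^*\cap D)\le|D^*\setminus D|\le n$. ∎

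**Stopping conditions.** Let $\hat p_y(t)$ be the frequency of $y$ among $Z_1,\dots,Z_t$, and put

$$
\hat S_t=\{y:\hat p_y(t)\ge\gamma\},\qquad J=\min(|\mathcal Y|,9/\gamma),\qquad \beta(t)=\log\big(nJ(t+1)\big).
$$

The *uniform pilot* has $Q=0$. It returns $\hat S_t$ at the first $t\ge\max(M,1)$ such that

$$
t\,\mathrm{kl}(\hat p_y(t),\gamma)\ge\beta(t)\quad\text{for all }y\in\mathcal Y.\tag{2}
$$

It does not need to know $\Delta$. Its analysis rests on two classical inequalities.

**Lemma 2 (Chernoff; Robbins).** *Let $\hat p(t)$ be the running mean of i.i.d. Bernoulli$(p)$ variables. For $x\ge p$ we have $\mathbb P[\hat p(t)\ge x]\le e^{-t\,\mathrm{kl}(x,p)}$, and symmetrically for $x\le p$. For $\delta\in(0,1)$,*

$$
\mathbb P\big[\exists t\ge1:\ t\,\mathrm{kl}(\hat p(t),p)\ge\log((t+1)/\delta)\big]\le\delta.
$$

*Proof.* For the first claim see Lattimore and Szepesvári (2020, Chapter 10). The second is trivial if $p\in\{0,1\}$. Otherwise, let $s=t\hat p(t)$. The process

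$$
\frac{\int_0^1q^s(1-q)^{t-s}\,dq}{p^s(1-p)^{t-s}}=\frac1{(t+1)\binom ts p^s(1-p)^{t-s}}
$$

is a nonnegative martingale with mean one. It is at least $e^{t\,\mathrm{kl}(\hat p(t),p)}/(t+1)$, since $\binom ts\hat p(t)^s(1-\hat p(t))^{t-s}\le1$. Apply Ville's maximal inequality. ∎

Define

$$
h=\frac{\Delta^2}{4\gamma+2\Delta},\qquad t_0=\frac2h\log\big(J(n+1)\big).
$$

**Lemma 3.** *(i) With probability at least $1-1/n$, we have $\hat S_t=S$ at every $t$ at which (2) holds. (ii) For each $1\le t\le n$, with probability at least $1-e^{-h(t-t_0)}$, condition (2) holds and $\hat S_t=S$.*

The proof is in Appendix A.1.

**Unknown classes.** All unseen classes impose the same condition in (2), and $J\le9/\gamma$ regardless of the label set. We may therefore take $\mathcal Y=\mathbb N$, so the uniform pilot also covers senses that are missing from the dictionary.

**Guided pilot.** The uniform pilot ignores the embedding. To see what the embedding offers, suppose we query with intensity $w(x)\log n$ relative to $P$. If a class has conditional probability $f(x)$, the evidence that its frequency is not $\gamma$, in units of $\log n$, is

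$$
I(w,f)=\inf\big\{P[w\,\mathrm{kl}(f,g)]\ :\ g:\mathcal X\to[0,1],\ Pg=\gamma\big\}.
$$

If $M\approx\lambda\log n$, replay supplies the constant intensity $\lambda$ for free. The cheapest sufficient supplement costs

$$
c_\lambda(\eta)=\inf\big\{Pv\ :\ v\ge0,\ I(\lambda+v,\eta_y)\ge1\text{ for all }y\big\}.\tag{3}
$$

The *guided pilot* estimates $\eta$ on a slowly refining partition and solves the estimated version of (3). It then samples accordingly and tests the result, falling back on the uniform pilot if the test is inconclusive. Appendix A.3 specifies it in full.

**Regret analysis.** Our first theorem holds at every budget.

**Theorem 4.** *Run Algorithm 1 with the uniform pilot.*

*(a) Against any baseline,*

$$
\mathcal R_n\le\mathbb E(t_0-M)^++\frac1h+2\ \le\ \frac{4\gamma+2\Delta}{\Delta^2}\Big(2\log\big(J(n+1)\big)+1\Big)+2.
$$

*(b) Against an $\epsilon$-uniform baseline, the coupling of Lemma 1 satisfies*

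$$
\mathbb P[D\ne D^*]\le J^2(n+1)^2e^{-3\epsilon hn/4}.
$$

*Moreover, $\mathcal R_n\le J^2(n+1)^3e^{-3\epsilon hn/4}$ and $\sup_n\mathcal R_n=O\big(h^{-1}\log(J/(\epsilon h))\big)$, with an absolute implied constant.*

We always have $J\le9/\Delta$: a rare class forces $\Delta\le\gamma$, and otherwise $|\mathcal Y|\le1/\Delta$. If $k\ge1$ and (1) is below the trivial bound $n$, then $\Delta^{-2}\le n$. Part (a) is then $O((\gamma+\Delta)\log n/\Delta^2)$, which improves (1) by a factor of order $k/(\gamma+\Delta)\ge k^2$. The first bound in (b) involves no utility at all. It controls the difference in any $[0,1]$-valued score, including the actual test accuracy of the trained classifier.

When the baseline explores little, the guided pilot gives a better constant.

**Theorem 5.** *Let $\mathcal Y$ be finite. Consider any baselines, one for each $n$, with deterministic $M=M_n$ and $M_n/\log n\to\lambda\in[0,\infty)$. At every instance, Algorithm 1 with the guided pilot satisfies*

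$$
\limsup_{n\to\infty}\frac{\mathcal R_n}{\log n}\le c_\lambda(\eta).
$$

*If $\eta$ is deterministic, then $c_\lambda(\eta)\le(1/\Delta-\lambda)^+$.*

Every baseline qualifies with $M_n=0$. For deterministic labels, regret at most $(1+o(1))\log n/\Delta$ is therefore always attainable.

The lower bounds use an idealized form of guided learning. Suppose $\mathcal X$ contains distinct points $e_y$, for $y\in\mathcal Y$, and $e_\emptyset$, all of $P$-mass zero. Consider the instances in which each $e_y$ always has label $y$. To *balance over $A$* is to divide queries deterministically and as evenly as possible among the $e_y$ with $y\in A$, using $e_\emptyset$ if $A$ is empty. A strategy is *uniformly good* if $\mathcal R_n=o(n^a)$ for every $a>0$ at every such instance, deterministic or not. Algorithm 1 is uniformly good with either pilot.

**Theorem 6.** *Let $\mathcal Y$ be finite.*

*(a) Let $\pi_A$ make $M_n$ uniform queries, where $M_n/\log n\to\lambda<\infty$, and then balance over $A$. At every instance, every uniformly good strategy has $\liminf_n\mathcal R_n/\log n\ge c_\lambda(\eta)$.*

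*(b) Let $\mathcal Y=\{0,1,2\}$ and $0<\Delta\le\gamma\le1/5$, and let $\pi_A$ balance all its queries over $A\setminus\{0\}$. Restrict the definition of regret to count utilities. At any deterministic instance with $p_1=2\gamma$ and $p_2=\gamma-\Delta$, every uniformly good strategy has $\liminf_n\mathcal R_n/\log n\ge(1-3\gamma)/\Delta$.*

Thus the constant in Theorem 5 cannot be lowered at any instance. Part (b) shows that the dependence on $1/\Delta$ is needed even for the utilities of Hartford et al. The three theorems are proved in the appendix.

## 4 Examples

We evaluate (3) in two cases and then compare the bounds numerically.

**Uninformative embeddings.** Let $\kappa=\min_y\mathrm{kl}(p_y,\gamma)$. For constant $w$, joint convexity of $\mathrm{kl}$ gives $I(w,\eta_y)\ge w\kappa$. Hence every instance satisfies

$$
c_\lambda(\eta)\le(1/\kappa-\lambda)^+<\infty.\tag{4}
$$

If $\eta$ does not depend on $x$, the choice $g\equiv\gamma$ shows that any feasible $v$ has $(\lambda+Pv)\kappa\ge1$. The first inequality in (4) is then an equality. For fixed $\gamma$ and $\Delta\to0$, we have $1/\kappa\sim2\gamma(1-\gamma)/\Delta^2$. So the order $\gamma/\Delta^2$ in Theorem 4(a) is needed for general instances with $\Delta\ll\gamma\le1/2$.

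**Deterministic labels.** If $f\in\{0,1\}$, then $\mathrm{kl}(f,g)\ge|f-g|$. Thus $I(w,\eta_y)\ge w\Delta$ for constant $w$, which proves the last assertion of Theorem 5.

Conversely, suppose that some class has $p_y=\gamma-\Delta$. Take $g=\eta_y+q(1-\eta_y)$ with $q=\Delta/(1-p_y)$. Then $Pg=\gamma$ and

$$
\mathrm{kl}(\eta_y,g)\le-\log(1-q)\le\frac q{1-q}=\frac{\Delta}{1-\gamma}.
$$

In this case, therefore,

$$
\Big(\frac{1-\gamma}\Delta-\lambda\Big)^+\le c_\lambda(\eta)\le\Big(\frac1\Delta-\lambda\Big)^+.
$$

**A numerical comparison.** Take three senses with frequencies $0.98$, $0.02$ and $0$, with $\gamma=0.01$ and $n=10^6$. Then $\Delta=0.01$, $k=2$, $J=3$ and $h=1/600$.

| Guarantee | Regret bound |
|---|---|
| Bound (1) | about $553{,}000$ |
| Theorem 4(a), any baseline | below $18{,}500$ |
| Theorem 4(b), $\epsilon=0.1$ | below $10^{-35}$ |

The coefficient of $\log n$ in (1) is $40{,}000$. For deterministic labels, the optimal coefficient $c_0(\eta)$ lies between $99$ and $100$.

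## 5 Conclusions

The cost of not knowing the common classes depends on how much the informed learner would have explored anyway. A constant fraction of uniform queries makes it exponentially small. With $\lambda\log n$ uniform queries, its worst-case coefficient of $\log n$ is exactly $c_\lambda(\eta)$. We do not claim that the exponent in Theorem 4(b) is optimal. The convergence in Theorem 5 depends on the instance and may be slow, so the uniform pilot is the one suited to moderate budgets.

## Broader Impact

This work is theoretical and reports no experiments. Reordering queries may reduce the cost of annotation. However, any frequency threshold deliberately excludes some classes, and these may represent the usage of small communities. Our guarantees do not say whether a given threshold is appropriate.

## A Appendix

### A.1 Analysis

We first prove Lemma 3 and then establish the properties of $I$ needed for Theorem 5.

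*Proof of Lemma 3.* Let $a=\max(\gamma-\Delta,\gamma/4)$. Every rare class has mass at most $a$. Process the rare classes in order. Place each in the first bin whose mass would remain at most $a$, opening a new bin if there is none. Any two bins have total mass above $a$, so all bins but at most one have mass above $\gamma/8$. A *group* is either a bin or a single common class. There are at most $\min(|\mathcal Y|,8/\gamma+1)\le J$ groups.

The mass $p$ of each group satisfies $(\sqrt p-\sqrt\gamma)^2\ge h$. For a common class this follows from $(\sqrt{\gamma+\Delta}+\sqrt\gamma)^2\le4\gamma+2\Delta$. If a bin exists, then $\Delta\le\gamma$, and both possible values of $a$ give $(\sqrt\gamma-\sqrt a)^2\ge\Delta^2/(4\gamma)$.

Write $b=\sqrt{p\gamma}+\sqrt{(1-p)(1-\gamma)}$. For every $x\in[0,1]$, Jensen's inequality gives

$$
\mathrm{kl}(x,p)+\mathrm{kl}(x,\gamma)\ge-2\log b\ge2-2b\ge(\sqrt p-\sqrt\gamma)^2\ge h.\tag{5}
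$$

(i) Suppose (2) holds at time $t$ and class $y$ is misclassified. Let $p$ and $\hat p$ be the true and empirical masses of its group. If $y$ is common, then $\hat p=\hat p_y(t)<\gamma\le p$. If $y$ is rare, then $\hat p\ge\hat p_y(t)\ge\gamma>p$. In both cases

$$
t\,\mathrm{kl}(\hat p,p)\ge t\,\mathrm{kl}(\hat p_y(t),\gamma)\ge\beta(t).
$$

By Lemma 2, the probability that this ever happens for a given group is at most $1/(nJ)$. Sum over the groups.

(ii) Call a group *settled* if its empirical mass $\hat p$ is on the same side of $\gamma$ as $p$ and $t\,\mathrm{kl}(\hat p,\gamma)\ge\beta(t)$. A class has no more empirical mass than its bin. So if all groups are settled, then (2) holds and $\hat S_t=S$.

We claim that a group is unsettled with probability at most $e^{\beta(t)-th}$. We may assume $th>\beta(t)$. Taking $x=p$ in (5) shows that $\mathrm{kl}(p,\gamma)\ge h$. Hence some $x$ strictly between $p$ and $\gamma$ has $\mathrm{kl}(x,\gamma)=\beta(t)/t$. The group is unsettled only if $\hat p$ lies on the opposite side of $x$ from $p$. By Lemma 2 and (5), this has probability at most $e^{-t\,\mathrm{kl}(x,p)}\le e^{\beta(t)-th}$.

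The union bound now gives failure probability at most $J^2n(t+1)e^{-th}\le e^{-h(t-t_0)}$. ∎

The remaining arguments use two elementary facts. For $f,g,z,s\in[0,1]$ and $\theta\in(0,1/2]$,

$$
\mathrm{kl}\big(f,f+s(g-f)\big)\le s\,\mathrm{kl}(f,g),\qquad
\mathrm{kl}\big(f,(1-\theta)g+\theta z\big)\le\mathrm{kl}(f,g)+2\theta.\tag{6}
$$

The first is convexity. The second holds because mixing retains at least a fraction $1-\theta$ of both $g$ and $1-g$, and $-\log(1-\theta)\le2\theta$.

**Lemma 7.** *Let $w,w_i\ge0$ be integrable, and let $f,f',f_i,g$ take values in $[0,1]$.*

*(i) If $\gamma$ lies in the closed interval between $Pf$ and $Pg$, then $P[w\,\mathrm{kl}(f,g)]\ge I(w,f)$.*

*(ii) If $|f-f'|\le\theta\le1/2$ almost everywhere, then $|I(w,f)-I(w,f')|\le C_\gamma(Pw)\,\theta\log(1/\theta)$, where $C_\gamma$ depends only on $\gamma$.*

*(iii) If $w_i\to w$ and $f_i\to f$ almost everywhere, then $\liminf_iI(w_i,f_i)\ge I(w,f)$.*

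*Proof.* (i) Some convex combination of $f$ and $g$ has mean $\gamma$. Apply the first part of (6).

(ii) Given $g$ with $Pg=\gamma$, put $g_\theta=(1-\theta)g+\theta\gamma$. This function also has mean $\gamma$, and its log-odds are at most $\log(1/(\theta\gamma(1-\gamma)))$ in absolute value. The binary entropy $H$ satisfies $|H(f)-H(f')|\le H(\theta)$. Together with (6), this gives

$$
\mathrm{kl}(f',g_\theta)\le\mathrm{kl}(f,g)+2\theta+H(\theta)+\theta\log\frac1{\theta\gamma(1-\gamma)}.
$$

Multiply by $w$, integrate, and take the infimum over $g$. Then exchange $f$ and $f'$.

(iii) The function $\psi(z)=\inf\{P[w\,\mathrm{kl}(f,g)]:Pg=z\}$ is convex on $[0,1]$. It is finite on $(0,1)$, as constant $g$ shows. Let $\xi$ be a subgradient of $\psi$ at $\gamma$, and set

$$
\varphi(a,b)=\min_{q\in[0,1]}\{a\,\mathrm{kl}(b,q)-\xi q\},\qquad a\ge0,\ b\in[0,1].
$$

Then $|\varphi|\le|\xi|$. Also, $\varphi$ is lower semicontinuous, being the minimum of a jointly lower semicontinuous function over a compact set.

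Every $g$ satisfies

$$
P[w\,\mathrm{kl}(f,g)-\xi g]\ge\psi(Pg)-\xi Pg\ge I(w,f)-\xi\gamma.
$$

Enumerate the rationals in $(0,1)$, and let $g(x)$ be the first one that comes within $\delta$ of the minimum defining $\varphi(w(x),f(x))$. This $g$ is measurable. Letting $\delta\to0$ gives $I(w,f)\le\xi\gamma+P\varphi(w,f)$.

On the other hand, the definition of $\varphi$ gives $I(w_i,f_i)\ge\xi\gamma+P\varphi(w_i,f_i)$. Fatou's lemma completes the proof. ∎

### A.2 Proof of Theorem 4

(a) The seed is independent of the tape. By Lemma 3(ii), for $M\le t<n$,

$$
\mathbb P[\tau>t\mid M]\le\min\big(1,e^{-h(t-t_0)}\big).
$$

The case $t=0$ is trivial, and $\tau\le n$ always. The right side is nonincreasing in $t$, so

$$
\mathbb E[(\tau-M)^+\mid M]\le1+\int_M^\infty\min\big(1,e^{-h(t-t_0)}\big)\,dt\le1+(t_0-M)^++\frac1h.
$$

Lemma 3(i) gives $n\,\mathbb P[\mathcal E]\le1$. Now apply Lemma 1.

(b) Suppose $M\ge1$, condition (2) holds at $t=M$, and $\hat S_M=S$. Then $\tau=M$ and $\mathcal E$ does not occur, so $D=D^*$ by Lemma 1. Lemma 3(ii) therefore gives

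$$
\mathbb P[D\ne D^*\mid M]\le J^2(n+1)^2e^{-hM},
$$

which also holds trivially when $M=0$. Since $h\le\Delta/2\le1/2$, we have $1-e^{-h}\ge3h/4$. Hence

$$
\mathbb E\,e^{-hM}=\big(1-\epsilon(1-e^{-h})\big)^n\le e^{-3\epsilon hn/4}.
$$

This proves the coupling bound. The exponential regret bound follows from $\mathcal R_n\le n\,\mathbb P[D\ne D^*]$.

Finally, put $B=J/(\epsilon h)$, and note that $B\ge J\ge2$. For $n\ge8B^2$,

$$
\tfrac34\epsilon hn\ge\frac{3n}{2B}\ge4\sqrt n\ge4\log(n+1)\ge\log\big(J^2(n+1)^3\big),
$$

so $\mathcal R_n\le1$. For $n<8B^2$, part (a) gives $\mathcal R_n=O(h^{-1}\log B)$. ∎

### A.3 Proof of Theorem 5

The bound on $c_\lambda$ for deterministic labels was proved in Section 4. For the main assertion it suffices to consider large $n$. Put

$$
\ell=\log n,\qquad\lambda_n=M/\ell,\qquad K=\log\ell,\qquad m=\lceil\sqrt\ell\,\rceil,\qquad\zeta=\ell^{-1/16}.
$$

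Fix nested finite partitions $\Pi_0=\{\mathcal X\},\Pi_1,\dots$ that generate the Borel sets. Use $\Pi_j$ for the largest $j\le\ell$ such that every cell of positive mass has mass at least $\ell^{-1/4}$. Null cells are ignored. There are then at most $\ell^{1/4}$ cells, and $j\to\infty$ as $n\to\infty$. A *step function* is constant on each cell, and $\bar f$ denotes the step function of cell averages of $f$.

**The guided pilot.**

1. In each cell $C$, query $m$ points drawn from $P(\cdot\mid C)$. Let $\hat\eta$ be the step function of observed label frequencies.
2. Call a step function $0\le v\le K$ *admissible* if $\min_yI(\lambda_n+v,\hat\eta_y)\ge1+2\zeta$. If none exists, go to step 5. Otherwise choose an admissible $\hat v$ whose mean is within $\zeta$ of the infimum.
3. Buy the first $M$ tape entries. In each cell form a sample of size
$$n_C=\lceil\ell P(C)(\lambda_n+\hat v_C)\rceil+m,$$
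where $\hat v_C$ is the value of $\hat v$ on $C$. Use the earliest of these tape entries that lie in $C$, and add new draws from $P(\cdot\mid C)$ if there are too few. Let $\tilde\eta$ be the step function of label frequencies in these samples.
4. If $\min_yI(\lambda_n+\hat v,\tilde\eta_y)\ge1+\zeta$, return $\hat S=\{y:P\tilde\eta_y\ge\gamma\}$.
5. Otherwise, run the uniform pilot with $M=0$ on a separate, fresh tape, for at most $n$ draws.

Only the tape entries bought in step 3 count toward $\tau$, so $\tau\le M$. All other queries count toward $Q$. We ignore the overall budget cap, which can only decrease $Q$ and $\mathbb P[\mathcal E]$. Conditionally on step 1 and on the cells of the tape entries, the labels used in step 3 are independent, and those in $C$ have the law given by $\bar\eta$ on $C$.

**Probability of error.** Suppose step 4 misclassifies $y$. Then $\gamma$ lies between $P\tilde\eta_y$ and $P\bar\eta_y=p_y$. By Lemma 7(i),

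$$
\sum_Cn_C\,\mathrm{kl}(\tilde\eta_{y,C},\bar\eta_{y,C})\ge\ell\,I(\lambda_n+\hat v,\tilde\eta_y)\ge\ell(1+\zeta).
$$

A $\mathrm{Bin}(r,p)$ variable equals $s$ with probability at most $e^{-r\,\mathrm{kl}(s/r,p)}$. So, conditionally on step 1, each vector of cell counts satisfying the display has probability at most $e^{-\ell(1+\zeta)}$. The number of such vectors is at most

$$
\prod_C(n_C+1)=\exp\big(O(\ell^{1/4}\log\ell)\big).
$$

Since $\ell\zeta=\ell^{15/16}$ and $\mathcal Y$ is finite, step 4 errs with probability $o(1/n)$. Step 5 errs with probability at most $1/n$ by Lemma 3(i). Hence $n\,\mathbb P[\mathcal E]=O(1)$.

**The chosen design.** Let $G$ be the event that $\hat\eta$, and also $\tilde\eta$ if it is computed, are within $\zeta^2$ of $\bar\eta$ for every cell and class. Hoeffding's inequality gives

$$
\mathbb P[G^c]\le4|\mathcal Y|\,\ell^{1/4}e^{-2\ell^{1/4}}=o(1/K).
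$$

On $G$, Lemma 7(ii) shows that exchanging $\bar\eta_y$, $\hat\eta_y$ and $\tilde\eta_y$ changes $I(w,\cdot)$ by

$$
O\big(K\zeta^2\log(1/\zeta)\big)=o(\zeta),\tag{7}
$$

uniformly over $0\le w\le\lambda_n+K$.

Fix $c>c_\lambda(\eta)$, which is possible by (4). There is a $v\ge0$ with $Pv<c$ and $\min_yI(\lambda+v,\eta_y)>1$. Indeed, take a nearly optimal point of (3) and multiply its total intensity $\lambda+v$ by a factor slightly above one.

Put $v_n=\min(K,\bar v)$, so that $Pv_n<c$. By martingale convergence, $v_n\to v$ and $\bar\eta_y\to\eta_y$ almost everywhere. Lemma 7(iii) gives

$$
\liminf_n\,\min_yI(\lambda_n+v_n,\bar\eta_y)>1.
$$

By (7), for all large $n$ the following hold on $G$: the function $v_n$ is admissible, $P\hat v\le c+\zeta$, and step 4 returns an answer. Setting $\hat v=0$ when step 3 is skipped, we obtain

$$
\mathbb E[P\hat v]\le c+\zeta+K\,\mathbb P[G^c]=c+o(1).
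$$

**Number of extra queries.** Step 1 uses $O(\ell^{3/4})$ queries. Let $B_C\sim\mathrm{Bin}(M,P(C))$ count the first $M$ tape entries that lie in $C$. The number of new draws in that cell during step 3 is

$$
(n_C-B_C)^+\le\ell P(C)\hat v_C+m+1+|B_C-MP(C)|.
$$

The last term has expectation at most $\sqrt M=O(\sqrt\ell)$. Summing over cells, step 3 contributes at most $\ell\,\mathbb E[P\hat v]+O(\ell^{3/4})$ to $\mathbb EQ$.

Step 5 is reached with probability $o(1)$. Because its tape is fresh, Appendix A.2 bounds its conditional expected cost by $t_0+1/h+1=O(\ell)$.

Thus $\mathbb EQ\le(c+o(1))\ell$. Apply Lemma 1 and let $c\downarrow c_\lambda(\eta)$. ∎

### A.4 Proof of Theorem 6

Again write $\ell=\log n$. Let $\mu_n(B)$ be the expected number of queries that the strategy makes in $B\subseteq\mathcal X$ under $\eta$. For another instance $\eta'$ and any event $W_n$ determined by the run, the chain rule and data processing for relative entropy give

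$$
\int\mathrm{KL}\big(\eta(x),\eta'(x)\big)\,d\mu_n\ \ge\ \mathrm{kl}\big(\mathbb P_\eta[W_n],\mathbb P_{\eta'}[W_n]\big)\ \ge\ \mathbb P_\eta[W_n]\log\frac1{\mathbb P_{\eta'}[W_n]}-\log2.
$$

In particular, if $\mathbb P_\eta[W_n]\to1$ and $\mathbb P_{\eta'}[W_n]\le n^{-1+o(1)}$, then

$$
\int\mathrm{KL}\big(\eta(x),\eta'(x)\big)\,d\mu_n\ge(1-o(1))\,\ell.\tag{8}
$$

**Part (a): every alternative must be excluded.** Let $N_e$ be the strategy's number of queries at an exemplar point $e$, including $e_\emptyset$. Let $b_e(A)$ be the corresponding number for $\pi_A$, which is almost surely constant. The fractions $b_e(A)/n$ converge to a probability vector $\rho_A$, and these vectors are distinct for distinct $A$.

The utility $\sum_e\min(N_e,b_e(S))$ shows that

$$
\mathcal R_n(\eta)\ge\mathbb E_\eta\sum_e\big(b_e(S)-N_e\big)^+.\tag{9}
$$

Since the regret is $o(n)$ and $\sum_eN_e\le n$, it follows that $N_e/n\to\rho_S(e)$ in probability under $\eta$.

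Let $\eta'$ have common set $S'\ne S$. Choose $e$ with $\rho_{S'}(e)>\rho_S(e)$, and let $W_n$ be the event that $N_e/n$ is at most the midpoint of these two numbers. Then $\mathbb P_\eta[W_n]\to1$. Applying (9) at $\eta'$ gives $\mathbb P_{\eta'}[W_n]=O(\mathcal R_n(\eta')/n)\le n^{-1+o(1)}$. So (8) holds for every such $\eta'$.

**Part (a): a limiting design.** Let $d_n$ be the density of the part of $\mu_n$ that is absolutely continuous with respect to $P$. Choose one $P$-null set $\mathcal N$ that contains the exemplar points and carries the singular parts of all the $\mu_n$. Define

$$
v_n=(d_n-M_n)^+/\ell,\qquad B_n=\{d_n>M_n\}\setminus\mathcal N.
$$

Consider the utility that counts queries outside $B_n$. Its expectation is $n-M_nP(B_n)$ for the baseline and at most $n-\mu_n(B_n)$ for the strategy. Hence $Pv_n\le\mathcal R_n(\eta)/\ell$.

We may assume that $c=\liminf_n\mathcal R_n(\eta)/\ell$ is finite, and we pass to a subsequence attaining it. The theorem of Komlós (1967) states that every sequence bounded in $L^1(P)$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Apply it to $(v_n)$, and call the means $V_i$ and their limit $v$. Fatou's lemma gives $Pv\le c$. It remains to show that $v$ is feasible in (3).

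**Part (a): feasibility.** Fix a class $y$, and put $f=\eta_y$ and $w=\lambda+v$. Take any $g:\mathcal X\to[0,1]$ with $Pg=\gamma$. Choose $\gamma'\in(0,1)$ strictly on the opposite side of $\gamma$ from $p_y$. For $\theta\in(0,1/2]$ set $g_\theta=(1-\theta)g+\theta\gamma'$. This function is bounded away from $0$ and $1$, and its mean lies strictly on the same side of $\gamma$ as $\gamma'$.

By Egorov's theorem, there are sets $F$, disjoint from $\mathcal N$ and of mass arbitrarily close to one, on which $V_i\to v$ uniformly. Put

$$
f'=f+s(g_\theta-f)\mathbf 1_F.
$$

If $P(F)$ and $s\in(0,1)$ are close enough to one, then $Pf'$ is still strictly on the opposite side of $\gamma$ from $p_y$.

Define $\eta'$ by setting $\eta'_y=f'$ and dividing $1-f'$ among the other labels in their original proportions. Where $f=1$, give this mass to one fixed other label. Each class frequency under $\eta'$ is affine in $s$ and differs from $\gamma$ at $s=0$. By avoiding finitely many values of $s$, we therefore ensure that $\eta'$ has a positive gap. It agrees with $\eta$ at the exemplar points, and its common set differs from $S$.

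By construction,

$$
r(x):=\mathrm{KL}\big(\eta(x),\eta'(x)\big)=\mathrm{kl}\big(f(x),f'(x)\big).
$$

By (6), $r\le\mathrm{kl}(f,g_\theta)\mathbf 1_F$. So $r$ is bounded, vanishes outside $F$, and is at most $\mathrm{kl}(f,g)+2\theta$.

Since $d_n\le M_n+\ell v_n$ and $r$ vanishes on $\mathcal N$, inequality (8) implies $\liminf_nP[(\lambda+v_n)r]\ge1$. The same bound holds for the Cesàro means. Uniform convergence on $F$ then yields

$$
1\le P[wr]\le P[w\,\mathrm{kl}(f,g)]+2\theta\,Pw.
$$

Let $\theta\to0$ and take the infimum over $g$. This gives $I(\lambda+v,\eta_y)\ge1$ for every $y$. Thus $c_\lambda(\eta)\le Pv\le c$.

**Part (b).** Here $p_0=1-3\gamma+\Delta$, the gap is $\Delta$, and $S=\{0,1\}$. The baseline makes all its queries at $e_1$. The count utility $T_1$ gives

$$
\mathcal R_n(\eta)\ge n-\mathbb E_\eta T_1\ge\mathbb E_\eta T_0+\mathbb E_\eta T_2.
$$

In particular, the event $W_n=\{T_2\le n/4\}$ has probability tending to one under $\eta$.

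Define $\eta'$ so that each non-exemplar point of class $0$ returns label $2$ with probability $q$, and label $0$ otherwise. For $q$ slightly above $\Delta/p_0$, all three frequencies strictly exceed $\gamma$. The baseline then makes at least $\lfloor n/2\rfloor$ queries at $e_2$. The count utility $\min(T_2,\lfloor n/2\rfloor)$ gives

$$
\mathcal R_n(\eta')\ge\big(\lfloor n/2\rfloor-n/4\big)\,\mathbb P_{\eta'}[W_n].
$$

Hence (8) applies. Its left side is at most $-\log(1-q)\,\mathbb E_\eta T_0$, so

$$
\liminf_n\frac{\mathcal R_n(\eta)}{\log n}\ge\frac1{-\log(1-q)}\ge\frac{1-q}q.
$$

As $q\downarrow\Delta/p_0$, the right side tends to $(p_0-\Delta)/\Delta=(1-3\gamma)/\Delta$. ∎
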